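# Likelihood-Based Credal Classification with the Full Multiclass Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The known inference formula for the likelihood-based naive credal classifier relies on a simplification: when two classes are compared, the instance to be classified is assumed to belong to one of them. We show that this can make dominance cyclic, so that every class is rejected, and we remove the simplification. We assume complete discrete training data and a fully observed instance. For Bayesian networks with a perfect graph, which include the naive and tree-augmented ones, we obtain a parametric formula for the profile likelihood of the whole posterior. For these graphs, the profile likelihood of the ratio of two among $K$ class probabilities reduces to $K-1$ univariate maximisations. Moreover, the largest likelihood compatible with $r$ linear constraints on the posterior can be computed to accuracy $\varepsilon$ in time $(I+\log\frac1\varepsilon)^{O(r)}$, where $I$ is the input length. The case $r=1$ covers dominance under any loss function. The exponent cannot be $o(r)$ under the exponential time hypothesis, and on a non-perfect graph with four nodes the problem is NP-hard for $r=2$. For arbitrary graphs and 0-1 loss, we give a fully polynomial approximation scheme for the critical threshold of the dominance test.

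**Keywords.** Credal classification, profile likelihood, Bayesian networks, computational complexity.

## 1 Introduction

A *credal* classifier may answer with several class labels when the data do not single out one. The *likelihood-based naive credal classifier* (LNCC) of Antonucci, Cattaneo and Corani [1] keeps all the naive Bayes models whose normalised likelihood reaches a threshold $\alpha$. It rejects a class when another one is more probable under all these models. To cope with zero counts, the likelihood includes the probability of the unlabelled instance, which is a sum over all the classes.

The main result of [1] is a parametric formula for the profile likelihood of the ratio of two class probabilities. It holds after the sum has been truncated to the two classes being compared. With three or more classes, different pairs are therefore compared under different likelihood functions.

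The formula is proved by maximising a likelihood with modified counts, a technique due to Cattaneo [4]. The approach was extended to networks of general topology in [2]. Recent work on likelihood-based credal prediction approximates the set of plausible models by ensembles [9] or by shifts of the logits [7]. To our knowledge, there is no exact formula or polynomial-time method for the untruncated problem with an arbitrary number of classes. The obstacle is that the likelihood is not log-concave, and it can have a separate maximum for each class.

Here we solve the untruncated problem for all perfect graphs. Modified counts still describe the profile likelihood, but now with one parameter per class. The main new step is to show that each class contributes a term whose curvature changes sign at most once. All but a few of the parameters can then be eliminated. That few variables of a separable problem need lie in its non-convex region is a classical principle [6, 14]; see [5] for a recent general-purpose algorithm for functions of this shape.

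Section 2 fixes the notation. Section 3 recalls likelihood-based dominance and shows how the truncation can fail. Section 4 contains the inference formulae and the complexity results, and Section 5 concludes. All proofs are collected in the appendix.

## 2 Bayesian Network Classifiers

Let $C$ be the class variable, with values in a set $\mathcal C$ of size $K\ge2$. Let $F_1,\dots,F_m$ be features, each with finitely many and at least two states. We are given a directed acyclic graph over these variables, a data set $\mathcal D$ of $d$ complete records, and an instance $\tilde{\mathbf f}$ of all the features. A *quantification* $\theta$ assigns conditional probability tables to the graph, and so defines a joint distribution $P_\theta$.

The *family* of a node consists of the node and its parents. A graph is *perfect* if any two parents of the same node are adjacent. Naive and tree-augmented naive graphs are perfect, and every decomposable model has a perfect graph.

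Let $J$ be the set of indices of the children of $C$. For each class $c$ and each $j\in J$, we count the records that agree with $(c,\tilde{\mathbf f})$ on certain nodes:

- $a_{c0}$ counts those agreeing on the family of $C$;
- $a_{cj}$ counts those agreeing on the family of $F_j$;
- $b_{cj}\ge a_{cj}$ counts those agreeing on the parents of $F_j$.

Put $a_c:=\min_{j\in\{0\}\cup J}a_{cj}$. For the naive graph, in the notation of [1], $a_{c0}=b_{cj}=n(c)$ and $a_{cj}=n(c,\tilde f_j)$.

For $t\ge-a_c$, define

$$p_c(t):=(a_{c0}+t)\prod_{j\in J}\frac{a_{cj}+t}{b_{cj}+t},\qquad l_c(t):=(a_{c0}+t)^{a_{c0}}\prod_{j\in J}\frac{(a_{cj}+t)^{a_{cj}}}{(b_{cj}+t)^{b_{cj}}}.$$

Factors with $a_{cj}=b_{cj}$ are omitted, and $0^0=1$. We think of $t$ as a weight with which the instance is added to the counts of class $c$.

## 3 Likelihood-Based Dominance

The normalised likelihood of the data and the unlabelled instance is

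$$lik(\theta)\propto P_\theta(\mathcal D)\sum_{c\in\mathcal C}P_\theta(c,\tilde{\mathbf f}),\qquad \max_\theta lik(\theta)=1. \tag{1}$$

Let $\Delta$ be the simplex of mass functions on $\mathcal C$. For closed $A\subseteq\Delta$, set

$$L(A):=\sup\{lik(\theta):P_\theta(\tilde{\mathbf f})>0,\ P_\theta(\cdot\,|\,\tilde{\mathbf f})\in A\},$$

with $\sup\emptyset=0$. The function $L(q):=L(\{q\})$ is the *profile likelihood* of the posterior.

Fix $\alpha\in(0,1]$. Under the *maximality* criterion [15], $c'$ dominates $c''$ if it is strictly more probable for every $\theta$ with $lik(\theta)\ge\alpha$. By compactness, this is equivalent to

$$L(\{q:q_{c'}\le q_{c''}\})<\alpha. \tag{2}$$

We call the left-hand side the *critical threshold*. Some class is always undominated, namely any most probable class under a maximiser of (1).

More general decisions have the same form. A *polytope with $r$ constraints* is a subset of $\Delta$ defined by $r$ conditions $g_i\cdot q\ge0$ or $g_i\cdot q=0$. Dominance between two actions under an arbitrary loss function corresponds to $r=1$. Asking whether one of $r+1$ actions is optimal for some retained model (*E-admissibility*) gives $r$ constraints.

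The algorithm of [1] keeps only $c'$ and $c''$ in the sum in (1). By [1, Theorems 1 and 2], after a shift of the parameter, the resulting profile likelihood is proportional to

$$l_{c'}(t)\,l_{c''}(1-t)\,\bigl[p_{c'}(t)+p_{c''}(1-t)\bigr],\qquad -a_{c'}\le t\le1+a_{c''}, \tag{3}$$

at the ratio $p_{c'}(t)/p_{c''}(1-t)$. This rule can reject all the classes.

**Example 1.** *Take the naive graph with two Boolean features, three classes, and the following counts.*

| $c$ | $n(c)$ | $n(c,\tilde f_1)$ | $n(c,\tilde f_2)$ |
|---|---|---|---|
| 1 | 41000 | 0 | 1 |
| 2 | 143500 | 1 | 1 |
| 3 | 10000 | 0 | 0 |

*For every $\alpha\in[0.98,1]$, according to (3), class 1 dominates 2, class 2 dominates 3, and class 3 dominates 1. The output is empty.*

## 4 Classification with the Full Likelihood

### 4.1 Statistical Inference

Let $T:=\{\mathbf t\in\mathbb R^{\mathcal C}:t_c\ge-a_c\text{ for all }c,\ \sum_ct_c=1\}$, and define

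$$q_c(\mathbf t):=\frac{p_c(t_c)}{\sum_{e\in\mathcal C}p_e(t_e)},\qquad \Lambda(\mathbf t):=\prod_{c}l_c(t_c)\cdot\sum_{c}p_c(t_c).$$

**Theorem 1.** *If the graph is perfect, then $\mathbf t\mapsto q(\mathbf t)$ is a homeomorphism from $T$ onto $\Delta$, and*

$$L(q(\mathbf t))=\frac{\Lambda(\mathbf t)}{\max_T\Lambda}\qquad\text{for all }\mathbf t\in T.$$

For the naive graph and $K=2$, this is (3). For larger $K$, evaluating (2) still requires the global maximisation of a multimodal function of $K-1$ variables. To reduce the dimension, we use

$$\rho_c(t):=t/p_c(t),\qquad t>-a_c.$$

**Lemma 1.** *Let the graph be perfect. Then $p_c$ is an increasing bijection from $[-a_c,\infty)$ onto $[0,\infty)$, and the following hold.*

*(i) If $a_c>0$, then $l_c(-a_c)=0$, and there is $\omega_c\in(0,\infty]$ such that $\rho_c'>0$ on $(-a_c,\omega_c)$ and $\rho_c'<0$ on $(\omega_c,\infty)$.*

*(ii) If $a_c=0$, then $l_c(0)>0$ and $\rho_c'\le0$ on $(0,\infty)$.*

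In case (i), let $W_c$ be the inverse of the restriction of $\rho_c$ to $\{t:-a_c<t\le\omega_c\}$. In case (ii), put $\omega_c:=0$ and $W_c\equiv0$. Given constraints $g_1,\dots,g_r$, write $\mathbf g(c):=(1,g_1(c),\dots,g_r(c))$.

**Theorem 2.** *Let the graph be perfect, and let $A$ be a polytope with $r$ constraints such that $L(A)>0$. There is $\mathbf t\in T$ with $q(\mathbf t)\in A$ and $L(q(\mathbf t))=L(A)$ that has the following properties.*

*(a) For some $\mathbf z\in\mathbb R^{r+1}$, we have $t_c=W_c(\mathbf z\cdot\mathbf g(c))$ for all but at most $r+1$ classes.*

*(b) Suppose that every $g_i$ vanishes outside $\{c',c''\}$. Then either there is $z>0$ with*

$$t_c=W_c(z)\quad\text{for all }c\notin\{c',c''\}, \tag{4}$$

*or there is a class $e\notin\{c',c''\}$ with $t_e>0$ and*

$$t_c=W_c(\rho_e(t_e))\quad\text{for all }c\notin\{c',c'',e\}. \tag{5}$$

Part (b) is the untruncated counterpart of the formula of [1]. Since $L$ is continuous, the profile likelihood of the ratio at $\beta\in[0,\infty)$ is $L(\{q_{c'}=\beta q_{c''}\})$. The value at $\infty$ is obtained by exchanging the two classes.

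Equations (4) and (5) describe $K-1$ curves for the weights of the other classes, and these curves do not depend on $\beta$. At each point of a curve, the two remaining weights are determined by

$$\sum_ct_c=1,\qquad p_{c'}(t_{c'})=\beta\,p_{c''}(t_{c''}).$$

Hence the profile likelihood at $\beta$ is, up to normalisation, the largest value of $\Lambda$ along $K-1$ curves.

### 4.2 Computational Complexity

Let $I$ be the length of the input. The records are listed one by one, the constraints have rational coefficients written in binary, and the number of classes is not fixed.

**Theorem 3.** *For a perfect graph and a polytope $A$ with $r\ge1$ constraints, $L(A)$ can be computed with additive error at most $\varepsilon$ in deterministic time $(I+\log\frac1\varepsilon)^{O(r)}$.*

Thus, for perfect graphs and any rational loss function, the critical threshold can be computed to any number of digits in polynomial time. This decides dominance unless $\alpha$ is within $\varepsilon$ of that threshold. The same holds for E-admissibility among a fixed number of actions.

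Neither the dependence on $r$ nor the assumption on the graph can be dropped. Recall that the *exponential time hypothesis* (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables.

**Theorem 4.** *Consider the computation of $L(A)$ with additive error $\varepsilon$, where $\varepsilon$ is given in binary.*

*(a) For the naive graph with two Boolean features, the problem is NP-hard when $r$ is part of the input. Under ETH, it cannot be solved in time $(I+\log\frac1\varepsilon)^{o(r)}$.*

*(b) Take three Boolean features and the graph with an arc from each of $C,F_3$ to each of $F_1,F_2$. Then the problem is NP-hard (under Turing reductions) already for $r=2$.*

For 0-1 loss, every graph can still be handled, with a weaker dependence on the accuracy.

**Theorem 5.** *For an arbitrary directed acyclic graph, the critical threshold in (2) can be computed within a factor $1+\varepsilon$ in time polynomial in $I$ and $1/\varepsilon$.*

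## 5 Conclusions and Outlooks

The two-class truncation in the LNCC can produce an empty output, and it is not needed for tractability. On perfect graphs, the full likelihood has an explicit profile, which can be maximised in polynomial time under any fixed number of linear constraints.

The algorithm behind Theorem 3 is meant as a complexity bound, and we report no experiments. The curves (4) and (5) are the natural basis for an implementation. We leave open whether exact ties with $\alpha$ can be decided in polynomial time, and whether Theorem 5 holds with a running time polynomial in $\log\frac1\varepsilon$. Incomplete training data and continuous features are not covered.

## Appendix

Throughout, $\mathrm{poly}$ denotes a polynomial in $I+\log\frac1\varepsilon$ that does not depend on $r$ and may change between occurrences. Let $h(s):=s\log s$, with $h(0)=0$.

For $t\ge-a_c$, $x\ge0$ and $y\in[0,1]^J$, define

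$$f_{c,t}(x,y):=x^{a_{c0}+t}e^{-x}\prod_{j\in J}y_j^{a_{cj}+t}(1-y_j)^{b_{cj}-a_{cj}},$$

$$\varphi_c(t):=h(a_{c0}+t)+\sum_{j\in J}\bigl[h(a_{cj}+t)-h(b_{cj}+t)\bigr].$$

Call $x\prod_jy_j$ the *product* of the point $(x,y)$. For $u\ge0$, let $M_c(u)$ be the maximum of $f_{c,0}$ over the points with product $u$, and let $\Gamma_c:=-\log M_c$. For $\mathbf u\in[0,\infty)^{\mathcal C}$, put

$$\Phi(\mathbf u):=\sum_cu_c\cdot\prod_cM_c(u_c).$$

Let $\Phi^*(A)$ be the maximum of $\Phi$ over the cone $\{0\}\cup\{Sq:S>0,\ q\in A\}$. Finally, let $\kappa_c:=e^{-a_{c0}}\prod_j(b_{cj}-a_{cj})^{b_{cj}-a_{cj}}$ and $\kappa:=\prod_c\kappa_c$.

**Lemma 2.** *The following hold for every graph.*

*(i) $M_c(u)\le2^{\mathrm{poly}}e^{-u/2}$ and $|M_c(u)-M_c(u')|\le2^{\mathrm{poly}}|u-u'|^{1/(m+1)}$. In particular, $\Phi^*(A)$ is attained for closed $A$.*

*(ii) $L(A)=\Phi^*(A)/\Phi^*(\Delta)$.*

*(iii) The maximum of $f_{c,t}$ is $\kappa_ce^{\varphi_c(t)-t}$, and it is attained at a point with product $p_c(t)$. Moreover, $M_c(p_c(t))=\kappa_ce^{-t}l_c(t)$, and $\Gamma_c'(p_c(t))=\rho_c(t)$ for $t>-a_c$.*

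*Proof.* (i) A point with product $u$ has $x\ge u$, which gives the first bound.

For the second, let $0<\delta\le1$. Raising all coordinates by $\delta$, with the $y_j$ capped at 1, raises the product by at least $\delta^{m+1}$. Lowering them all by $\delta$, but not below 0, either makes the product zero or lowers it by at least $\delta^{m+1}$. So if $|u-u'|\le\delta^{m+1}$, every point with product $u$ is within $\delta$, in the maximum norm, of a point with product $u'$. As $f_{c,0}$ is bounded and Lipschitz with constants $2^{\mathrm{poly}}$, the second bound follows.

(ii) Let $x_c$ be the chance of $c$, and $y_{cj}$ the chance of $\tilde f_j$, given the parent configurations in $(c,\tilde{\mathbf f})$. The posterior is proportional to $u_c:=x_c\prod_jy_{cj}$. For each $j\in J$, the $y_{cj}$ lie in distinct rows of the table of $F_j$, because $C$ is a parent of $F_j$. Maximising (1) over all other parameters leaves a positive constant times

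$$\sum_cu_c\cdot\prod_c\Bigl[x_c^{a_{c0}}\prod_{j\in J}y_{cj}^{a_{cj}}(1-y_{cj})^{b_{cj}-a_{cj}}\Bigr],\qquad \sum_cx_c=1.$$

This expression is homogeneous in $(x_c)$ of degree $N:=1+\sum_ca_{c0}$. We drop the constraint and multiply by $e^{-\sum_cx_c}$, which is the multinomial-Poisson transformation [3]. Rescaling $(x_c)$ does not change the posterior, and maximising over the scale only contributes the constant $\max_ss^Ne^{-s}$. Maximising for fixed $\mathbf u$ now gives $\Phi(\mathbf u)$.

(iii) Maximising each factor gives $x=a_{c0}+t$ and $y_j=(a_{cj}+t)/(b_{cj}+t)$, with $y_j=1$ if $a_{cj}=b_{cj}$. This yields the first claim.

Let $t>-a_c$. On the points with product $p_c(t)>0$, the functions $f_{c,t}$ and $f_{c,0}$ are proportional. So the same point attains $M_c(p_c(t))$, and its value is $\kappa_ce^{-t}l_c(t)$. The case $t=-a_c$ follows by continuity.

Finally, $p_c'>0$ for $t>-a_c$, and direct differentiation gives $(\log l_c)'=1-t\,p_c'/p_c$. Hence $\frac{d}{dt}\Gamma_c(p_c(t))=t\,p_c'(t)/p_c(t)$, as required. □

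*Proof of Lemma 1.* Fix a topological order. For $j\in J$, let $X$ be the last parent of $F_j$. As the graph is perfect, every other parent of $F_j$ is a parent of $X$. So $X$ is $C$ or an earlier child of $C$, and its family contains all the parents of $F_j$. Therefore $b_{cj}\ge a_{ci}$, where $i$ is $0$ or the index of an earlier child.

By induction along the order, the intervals $[a_{c0},\infty)$ and $[a_{cj},b_{cj})$, $j\in J$, have union $[a_c,\infty)$. In particular, $a_c$ is the left endpoint of a non-empty one. Hence $p_c(-a_c)=0$, and $l_c(-a_c)=0$ exactly when $a_c>0$.

Let $\mu(s)$ be the number of these intervals that contain $s$. Then $\mu=0$ on $[0,a_c)$, $\mu\ge1$ on $[a_c,\infty)$, and

$$\frac{p_c'(t)}{p_c(t)}=\int_{a_c}^\infty\frac{\mu(s)}{(s+t)^2}\,ds>0.$$

Since $p_c(t)/t\to1$ as $t\to\infty$, the function $p_c$ is the stated bijection.

We have $\rho_c'=(1-t\,p_c'/p_c)/p_c$, which is positive for $-a_c<t\le0$. For $t>0$, write $1/t=\int_0^\infty(s+t)^{-2}ds$. Then $\rho_c'(t)$ has the sign of

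$$\int_0^{a_c}\Bigl(\frac{a_c+t}{s+t}\Bigr)^2ds-\int_{a_c}^\infty(\mu(s)-1)\Bigl(\frac{a_c+t}{s+t}\Bigr)^2ds.$$

If $a_c=0$, this is non-positive. If $a_c>0$, the first integral is strictly decreasing in $t$ and the second is non-decreasing. So the sign changes at most once, from positive to negative. □

*Proof of Theorem 1.* Fix $q\in\Delta$, and put $t_c(S):=p_c^{-1}(Sq_c)$ for $S>0$. The sum $\sum_ct_c(S)$ increases continuously and strictly from $-\sum_ca_c\le0$ to $\infty$. It therefore equals 1 for exactly one $S$. Also, every $\mathbf t\in T$ has a positive coordinate, so $\sum_cp_c(t_c)>0$. Thus $q(\cdot)$ is a continuous bijection from the compact set $T$ onto $\Delta$.

Write $p(\mathbf t):=(p_c(t_c))_c$. By Lemma 2(iii),

$$\Phi(p(\mathbf t))=\kappa\,e^{-\sum_ct_c}\Lambda(\mathbf t). \tag{6}$$

If $q_c=0$ for a class with $a_c>0$, then $\Phi$ vanishes on the whole ray through $q$, and so does $\Lambda$ at the corresponding point of $T$. Otherwise $t_c(S)=0$ whenever $q_c=0$, and

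$$\frac{d}{dS}\log\Phi(Sq)=\frac1S-\sum_{c:\,q_c>0}q_c\,\rho_c(t_c(S))=\frac{1-\sum_ct_c(S)}S.$$

So the unique maximum on the ray is at $\mathbf t(S)\in T$. In both cases $\Phi^*(\{q(\mathbf t)\})=\kappa e^{-1}\Lambda(\mathbf t)$ for $\mathbf t\in T$. Lemma 2(ii) completes the proof. □

*Proof of Theorem 2.* The maximisers of $\Phi$ on the cone over $A$ form a compact set. Choose one, $\mathbf u$, of largest Euclidean norm. It is optimal on its own ray, so $\mathbf u=p(\mathbf t)$ with $\mathbf t\in T$. Let $E:=\{c:t_c>\omega_c\}$. By Lemmas 1 and 2(iii), $\Gamma_c$ is concave near $u_c>0$ for each $c\in E$.

We claim that the vectors $\mathbf g(c)$, $c\in E$, are linearly independent. Otherwise there is $\mathbf v\ne0$, supported on $E$, with $\sum_cv_c\,\mathbf g(c)=0$. For small $|s|$, the point $\mathbf u+s\mathbf v$ lies in the cone and has the same coordinate sum as $\mathbf u$. Hence $s\mapsto\log\Phi(\mathbf u+s\mathbf v)$ is convex near 0. It has a maximum at 0, so it is constant near 0. One of $\mathbf u\pm s\mathbf v$ is then a maximiser of larger norm, a contradiction. In particular, $|E|\le r+1$.

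Now let $\mathbf v$ be supported on $\{c:u_c>0\}$, with $\sum_cv_c\,\mathbf g(c)=0$. Differentiating along $\mathbf v$ gives $\sum_cv_c\,\rho_c(t_c)=0$. So there is $\mathbf z$ such that $\rho_c(t_c)=\mathbf z\cdot\mathbf g(c)$ whenever $u_c>0$.

Take $c\notin E$. If $a_c=0$, then $t_c=0$. If $a_c>0$, then $u_c>0$, because $M_c(0)=0$ and $\Phi(\mathbf u)>0$. In both cases $t_c=W_c(\mathbf z\cdot\mathbf g(c))$, which proves (a).

Under the assumption of (b), all classes outside $\{c',c''\}$ have the same vector $\mathbf g(c)$. So at most one of them, $e$, belongs to $E$. For a class outside the pair with $u_c>0$, the coordinate $u_c$ can be varied freely. This gives $\rho_c(t_c)=z$, where $z:=1/\sum_{\bar c}u_{\bar c}$. We obtain (5) if $e$ exists, and (4) otherwise. □

The next lemma uses a dyadic subdivision around the singularities of an algebraic function, as in [16].

**Lemma 3.** *Let the graph be perfect, let $a_c>0$, and let $\delta,\eta<1$ be powers of $\frac12$. Put $t_0:=-a_c+\delta$ and $t_1:=\min\{\omega_c,d+1\}$. Let $\overline W_c:\mathbb R\to[t_0,t_1]$ be the inverse of $\rho_c|_{[t_0,t_1]}$, extended continuously by constants. In time polynomial in $I+\log\frac1{\delta\eta}$, one can compute a piecewise polynomial $\widetilde W_c$, with rational breakpoints and coefficients, such that $|\widetilde W_c-\overline W_c|\le2\eta$ on $\mathbb R$.*

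*Proof.* In this proof, $\mathrm{poly}$ refers to $I+\log\frac1{\delta\eta}$. The function $\overline W_c$ can be evaluated to any precision in polynomial time, by bisection on the signs of $\rho_c'(t)$ and $\rho_c(t)-z$.

Write $\rho_c=P/Q$ in lowest terms. Here $P$ and $Q$ are monic of the same degree $D\in[1,m+1]$, with integer roots in $[-d,0]$. The numerator $P'Q-PQ'$ of $\rho_c'$ is a non-zero integer polynomial of degree less than $2D$. In any subinterval of $[t_0,t_1]$ of length $\eta$, the points at distance at least $\eta/(8D)$ from all its roots have measure at least $\eta/2$. So $\rho_c$ increases on that subinterval by at least

$$\zeta:=\frac\eta2\Bigl(\frac{\eta}{8D(2d+1)}\Bigr)^{2D}.$$

Consequently $\overline W_c$ varies by at most $\eta$ on any interval of length $\zeta$.

Let $Z\subset\mathbb C$ consist of $1$, $\rho_c(t_0)$, $\rho_c(d+1)$, and the zeros of the discriminant of $P(t)-zQ(t)$ with respect to $t$. This discriminant is a non-zero polynomial in $z$, as $P$ and $Q$ are coprime. The set $Z$ has $O(D)$ points and contains $\rho_c(t_1)$. Its points can be approximated within $\zeta$ in polynomial time.

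On a disc avoiding $Z$, the roots of $P-zQ$ are simple, and hence holomorphic in $z$. The leading coefficient is $1-z$, so for $|z|\le2^{\mathrm{poly}}$ their moduli are at most $2^{\mathrm{poly}}/|1-z|$. If the centre of the disc is real, then on the real diameter $\overline W_c$ is either constant or one of these roots.

Start from an interval of length $2^{\mathrm{poly}}$ containing $\rho_c([t_0,t_1])$. Outside it, $\overline W_c$ is constant on each side. Repeatedly bisect every interval of length $\lambda>\zeta$ whose midpoint is within $10\lambda$ of an approximated point of $Z$. There are polynomially many levels, with $O(D)$ bisections at each.

On a final interval of length at most $\zeta$, use a constant. On any other final interval, $\overline W_c$ extends holomorphically to the concentric disc of radius $8\lambda$. That disc is at distance at least $\lambda>\zeta$ from $Z$, so the extension is bounded by some $B=2^{\mathrm{poly}}$. By Cauchy's estimate, $|\overline W_c^{(k)}|/k!\le B(7\lambda)^{-k}$ on the interval. Interpolation at $k$ equally spaced nodes thus has error at most $B\,7^{-k}$, which is at most $\eta$ for polynomial $k$. The Lagrange basis polynomials are bounded by $k^k$ on the interval, so polynomially many bits of the values at the nodes suffice. □

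*Proof of Theorem 3.* We use two known results.

- A system of $s$ polynomial inequalities of degree at most $D$ in $k$ real variables, with integer coefficients of $b$ bits, can be tested for solvability in time $b^{O(1)}(sD)^{O(k)}$ [12].
- If a point violates each inequality of a solvable rational linear system by at most $\eta$, then it is within $2^{\pi}\eta$ of a solution, where $\pi$ is polynomial in the size of the coefficient matrix. This is Hoffman's bound; see [13, Theorem 10.5].

Let $\Lambda^*(A):=\max\{\Lambda(\mathbf t):\mathbf t\in T,\ q(\mathbf t)\in A\}$, with value 0 for empty $A$. Then $L(A)=\Lambda^*(A)/\Lambda^*(\Delta)$. Taking $t_c=1/K$ shows that $\Lambda^*(\Delta)\ge2^{-\mathrm{poly}}$. After rescaling $\varepsilon$, it is therefore enough to approximate $\Lambda^*(A)$ within $\varepsilon$. This includes $A=\Delta$, which corresponds to a trivial constraint.

The box $\prod_c[-a_c,d+2]$ contains $T$. On this box every denominator $b_{cj}+t_c$ that occurs is at least 1. So $\Lambda$ and the $p_c$ are bounded and Lipschitz there, with constants $2^{\mathrm{poly}}$. Moreover, $\Lambda$ vanishes when $t_c=-a_c<0$. Hence there is $\delta=\varepsilon2^{-\mathrm{poly}}$ such that $\Lambda(\mathbf t)>\varepsilon$ implies $t_c\ge-a_c+\delta$ for all $c$ with $a_c>0$.

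*The algorithm.* Apply Lemma 3 with this $\delta$ and with some $\eta<\delta/2$, to be fixed below. For each set $E$ of at most $r+1$ classes, take as variables $\mathbf z\in\mathbb R^{r+1}$ and $t_c\in[-a_c,d+1]$ for $c\in E$. For $c\notin E$, set

$$t_c:=\widetilde W_c(\mathbf z\cdot\mathbf g(c))\ \text{ if }a_c>0,\qquad t_c:=0\ \text{ if }a_c=0.$$

The resulting $\mathbf t$ lies in the box. Call it *admissible* if $|\sum_ct_c-1|\le\eta'$ and $p(\mathbf t)$ violates each of the $r$ constraints by at most $\eta'$. Here $\eta':=2^{\mathrm{poly}}\eta$, with a factor large enough to cover the Lipschitz constants and the coefficients of the $g_i$. Let $V$ be the supremum of $\Lambda$ over all $E$ and all admissible points, or 0 if there are none.

*Lower bound.* Suppose that $\Lambda^*(A)>\varepsilon$, and take the maximiser of Theorem 2(a). By the choice of $\delta$, it satisfies $t_c=\overline W_c(\mathbf z\cdot\mathbf g(c))$ for the non-exceptional classes with $a_c>0$. Replacing $\overline W_c$ by $\widetilde W_c$ gives an admissible point. So $V\ge\Lambda^*(A)-2^{\mathrm{poly}}\eta$. If instead $\Lambda^*(A)\le\varepsilon$, then $V\ge0\ge\Lambda^*(A)-\varepsilon$.

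*Upper bound.* Let $\mathbf t$ be admissible. By Hoffman's bound, $p(\mathbf t)$ is within $2^{\mathrm{poly}}\eta$ of the cone over $A$. Lemma 2(i) then gives

$$\Phi(p(\mathbf t))\le\Phi^*(A)+2^{\mathrm{poly}}\eta^{1/(m+1)}.$$

Now use (6), the identity $\Phi^*(A)=\kappa e^{-1}\Lambda^*(A)$, and the bound $\kappa\ge2^{-\mathrm{poly}}$. We obtain $V\le\Lambda^*(A)+2^{\mathrm{poly}}\eta^{1/(m+1)}$. None of these constants depends on $\eta$. So some $\eta=2^{-\mathrm{poly}}$ ensures that $|V-\Lambda^*(A)|\le\varepsilon$.

*Running time.* The breakpoints of the $\widetilde W_c$ define polynomially many hyperplanes in the space of $\mathbf z$. Their arrangement has $\mathrm{poly}^{O(r)}$ faces, which can be listed by linear programming. Fix $E$ and a face. After clearing positive denominators, the condition "$\mathbf t$ is admissible and $\Lambda(\mathbf t)\ge v$" is a system of polynomially many inequalities in at most $2r+2$ variables. Their degrees and coefficient lengths are polynomial, since all exponents in $l_c$ are at most $d$. The first quoted result and bisection on $v$ approximate $V$ within $\varepsilon$ in time $\mathrm{poly}^{O(r)}$. Halving $\varepsilon$ at the outset finishes the proof. □

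*Proof of Theorem 4.* (a) Give each class one record, which differs from $\tilde{\mathbf f}$ in both features. Then $p_c(t)=t^2/(1+t)$ and $l_c(t)=1/(1+t)$. Put $\psi(s):=h(s)-h(1+s)$, so that $\varphi_c=\psi+h$.

For $\mathbf u=Sq$ with $q\in\Delta$, we have $S=\prod_c(u_c/q_c)^{q_c}$, where factors with $q_c=0$ are 1. Lemma 2(iii) gives $M_c(u)u^t\le\kappa_ce^{\varphi_c(t)-t}$ for $t\ge0$. Hence

$$\Phi(Sq)\le\kappa e^{-1}\exp\sum_c\psi(q_c).$$

If $q$ is uniform on its support, equality holds at $Sq=p(q)$.

On $(0,1]$ we have $\psi''(s)=1/(s(1+s))\ge\frac12$, and $\psi(0)=0$. So both $\psi$ and $\psi(s)-s^2/4$ are convex and vanish at 0, and are therefore superadditive on $[0,1]$. In particular, the largest value of $\sum_c\psi(q_c)$ is $\psi(1)=-\log4$. It follows that

$$L(q)\le4\exp\sum_c\psi(q_c), \tag{7}$$

with equality when $q$ is uniform on its support.

Now take $k$ lists of integers, and ask whether one entry can be chosen from each so that the sum is zero. Create one class $c$ for each entry $s_c$, and let $s^*\ge1$ bound their moduli. Define $A$ by $r=k$ equations: all the lists have the same total probability, and $\sum_cs_cq_c=0$. If the answer is yes, then

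$$L(A)\ge\lambda_k:=4e^{k\psi(1/k)}=\frac{4k^k}{(k+1)^{k+1}}\ge\frac1k.$$

Suppose that the answer is no, and let $q\in A$. Write the largest probability in list $i$ as $1/k-e_i$. Let $q^\circ$ put mass $1/k$ on a most probable class of each list. Then

$$\frac1k\le\Bigl|\sum_cs_c(q_c^\circ-q_c)\Bigr|\le2s^*\sum_ie_i.$$

Within list $i$ we have $\sum q_c^2\le(1/k-e_i)/k$. Superadditivity of $\psi(s)-s^2/4$ thus gives $\sum\psi(q_c)\le\psi(1/k)-e_i/(4k)$. Summing over the lists and applying (7), we get

$$L(A)\le\lambda_k\exp\Bigl(-\frac1{8s^*k^2}\Bigr).$$

So the two cases are separated by an accuracy with $\log\frac1\varepsilon=O(\log(ks^*))$.

Given a subset sum instance with $\nu$ items, split the items into $k$ nearly equal groups and list the subset sums of each group, in the spirit of [11]. Subtract the target from the entries of the first list. Taking $k=\nu$ proves NP-hardness.

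For fixed $k$, the input has length $2^{\nu/k}$ times a polynomial in the original length. An algorithm with exponent $o(r)$ would then solve subset sum in time $2^{\gamma\nu}$ times a polynomial, for every $\gamma>0$. This contradicts ETH. Indeed, under ETH, 3-SAT has no algorithm subexponential in the number of variables plus clauses [8], and the standard reduction to subset sum creates a number of items linear in that quantity.

(b) Given integers $s_1,\dots,s_\nu$ and $1\le k\le\nu$, it is NP-hard to decide whether exactly $k$ of them sum to zero. To see this, pad a subset sum instance of $k$ items with $k$ zeros, and replace each entry $s$ by $ks$ minus the target. Let $s^*\ge1$ bound the $|s_i|$.

Give each class $i=1,\dots,\nu$ four records. Exactly one of them has $F_3=\tilde f_3$, and that record differs from $\tilde{\mathbf f}$ in both $F_1$ and $F_2$. These classes share the functions

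$$p(t)=\frac{(4+t)t^2}{(1+t)^2},\qquad l(t)=\frac{(4+t)^4}{(1+t)^2},\qquad t\ge0,$$

and hence a function $M$. Put $u^\circ:=p(8)=256/27$ and $\sigma:=8/u^\circ=27/32$, and define

$$H(u):=\log\frac{M(0)}{M(u)}-\sigma u.$$

Since $l(8)=l(0)=256$, Lemma 2(iii) gives $H(0)=H(u^\circ)=0$ and

$$H'(p(t))=\frac{(5t-4)(t-8)}{32\,t\,(4+t)}.$$

So $H$ increases from 0 with infinite initial slope, decreases to a non-degenerate zero at $u^\circ$, and then increases. Hence, for an absolute constant $\gamma>0$,

$$H(u)\ge\gamma\min\{1,\ u^2,\ (u-u^\circ)^2\}. \tag{8}$$

Add a class $0$ with $16k-1$ records, all having features $\tilde{\mathbf f}$. Then $M_0(u)=u^{16k-1}e^{-u}$. Let $A'$ be defined by $q_0=\sigma\sum_{i\ge1}q_i$. Let $A$ be defined by this equation together with $\sum_{i\ge1}s_iq_i=0$. On the cone over $A'$, write $\sum_{i\ge1}u_i=ku^\circ w$. Substitution gives

$$\log\Phi(\mathbf u)=\text{const}-16k\,(w-1-\log w)-\sum_{i\ge1}H(u_i). \tag{9}$$

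The two subtracted terms are non-negative. Both vanish exactly when $k$ of the $u_i$, $i\ge1$, equal $u^\circ$ and the others are 0. Thus $L(A)=L(A')$ if the answer is yes.

Conversely, suppose that at some point of the cone over $A$ the subtracted terms total $\lambda\le\gamma'(\nu s^*)^{-2}$, where $\gamma'$ is a sufficiently small absolute constant. By (8), each $u_i$ with $i\ge1$ is within $O(\sqrt\lambda)$ of $0$ or of $u^\circ$. Also $k|w-1|=O(\sqrt{k\lambda})$. Let $X$ be the set of $i\ge1$ with $u_i$ near $u^\circ$. The integers $|X|-k$ and $\sum_{i\in X}s_i$ are $O(\nu s^*\sqrt\lambda)$, so both are zero.

Hence $L(A)\le L(A')\exp(-\gamma'(\nu s^*)^{-2})$ if the answer is no. Evaluating $\Phi$ at a maximiser of (9), and bounding $\Phi^*(\Delta)$ by Lemma 2(i), shows that $L(A')\ge2^{-\pi}$ with $\pi$ polynomial in $I$. Polynomially many digits of $L(A)$ and $L(A')$ therefore decide the question. □

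*Proof of Theorem 5.* We discretise the variational bound underlying the EM algorithm [10]. Let $\tau$ be a positive integer, and let $\Delta_\tau$ be the set of $q\in\Delta$ whose coordinates are multiples of $1/\tau$. For $\mathbf u\ne0$ and $S:=\sum_cu_c$, we claim that

$$\frac S{1+K/\tau}\le\max_{q\in\Delta_\tau}\prod_c(u_c/q_c)^{q_c}\le S. \tag{10}$$

The upper bound is the weighted inequality of arithmetic and geometric means. For the lower bound, the integers $\lfloor(\tau+K)u_c/S\rfloor$ sum to at least $\tau$. So some $q\in\Delta_\tau$ has $q_c\le(1+K/\tau)u_c/S$ for all $c$.

For $q\in\Delta$, define

$$V(q):=-\sum_ch(q_c)+\sum_{c\ne c',c''}\varphi_c(q_c)+\min_{0\le s\le a_{c'}+q_{c'}}\bigl[\varphi_{c'}(q_{c'}-s)+\varphi_{c''}(q_{c''}+s)\bigr].$$

We show that

$$\max_{\mathbf u:\ u_{c'}\le u_{c''}}\ \prod_cM_c(u_c)\,(u_c/q_c)^{q_c}=\kappa\,e^{V(q)-1}. \tag{11}$$

The classes other than $c'$ and $c''$ are handled by Lemma 2(iii). For the pair, take points with products $u_{c'}\le u_{c''}$. For every $s$ in the stated range,

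$$f_{c',q_{c'}}\,f_{c'',q_{c''}}=f_{c',q_{c'}-s}\,u_{c'}^{\,s}\,f_{c'',q_{c''}}\le f_{c',q_{c'}-s}\,f_{c'',q_{c''}+s}.$$

Equality holds if $s=0$ or $u_{c'}=u_{c''}$. This proves the inequality "$\le$" in (11).

For the converse, we find $s$ and maximisers of the two factors on the right that satisfy the constraint and give equality. There are three cases.

- If $p_{c'}(q_{c'})\le p_{c''}(q_{c''})$, take $s=0$.
- Otherwise, if some $s$ in the range has $p_{c'}(q_{c'}-s)=p_{c''}(q_{c''}+s)$, take that $s$.
- Otherwise, take $s=a_{c'}+q_{c'}$. By continuity, $p_{c'}(-a_{c'})>p_{c''}(q_{c''}+s)\ge0$. This forces $a_{c'}=a_{c'j}=b_{c'j}$ for some $j\in J$. Then $f_{c',-a_{c'}}$ does not depend on $y_j$, and we lower $y_j$ until the two products agree.

This proves (11). By (10) and (11), the quantity $\kappa\exp(\max_{\Delta_\tau}V-1)$ is within a factor $1+K/\tau$ of $\Phi^*(\{q_{c'}\le q_{c''}\})$. Fixing $s=0$ in the definition of $V$ gives the same guarantee for $\Phi^*(\Delta)$.

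Since $\varphi_c'=1+\log p_c$ is increasing, the minimum over $s$ is a univariate convex problem, and bisection solves it to the required precision in polynomial time. The function $V$ is the sum of one term depending on $(q_{c'},q_{c''})$ and one term for each other class. Dynamic programming over the total mass assigned so far maximises it on $\Delta_\tau$ with $O(K\tau^2)$ additions and comparisons. Take $\tau$ of order $K/\varepsilon$ and apply Lemma 2(ii). □

*Verification of Example 1.* Writing $n_c:=n(c)$, we have

$$p_1=\frac{t(1+t)}{n_1+t},\qquad p_2=\frac{(1+t)^2}{n_2+t},\qquad p_3=\frac{t^2}{n_3+t}.$$

The functions $l_1,l_2,l_3$ are $(n_c+t)^{-n_c}$ times $1+t$, $(1+t)^2$ and $1$, respectively.

In (3), replace $(1+t/n_c)^{-n_c}$ by $e^{-t}$ in each $l_c$, and $n_c+t$ by $n_c$ in each $p_c$. Both weights lie in $[-1,2]$, their squares sum to at most 5, and $n_c\ge10^4$. Since $0\le t-n_c\log(1+t/n_c)\le t^2/n_c$, the ratio of any two positive values of (3) changes by a factor less than $1.001$. Up to constants, (3) becomes

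$$\begin{aligned}
G_{12}(t)&=(1+t)(2-t)^2\bigl[3.5\,t(1+t)+(2-t)^2\bigr],&&0\le t\le2,\\
G_{23}(t)&=(1+t)^2\bigl[(1+t)^2+14.35\,(1-t)^2\bigr],&&-1\le t\le1,\\
G_{31}(t)&=(2-t)\bigl[14.35\,t^2+3.5\,(1-t)(2-t)\bigr],&&0\le t\le1.
\end{aligned}$$

The exact ratio $p_{c'}(t)/p_{c''}(1-t)$ is increasing. It exceeds 1 at $t=0.5$, $0.6$ and $0.5$, respectively. So it suffices to bound each polynomial to the left of these points.

- We have $G_{12}'=\frac12(9t^2-8t+1)(t-2)(5t+2)$, so $G_{12}$ first decreases and then increases on $[0,0.5]$. Its endpoint values are $16$ and $16.453125$, whereas $G_{12}(0.75)>16.83$.
- We have $G_{23}=15.35+4t-t^2(22.7-4t-15.35t^2)$. This is at most $15.35$ on $[-1,0]$. On $[0,0.6]$ it is at most $15.35+4t-14.77t^2<15.63$, whereas $G_{23}(1)=16$.
- We have $G_{31}''=92.4-107.1t>0$ on $[0,0.5]$, with endpoint values $G_{31}(0)=14$ and $G_{31}(0.5)<10$, whereas $G_{31}(1)=14.35$.

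In each case, the normalised truncated likelihood is below $0.978\cdot1.001<0.98$ wherever the first class is not strictly more probable than the second. □
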